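# Orthogonally weighted $\ell_{2,1}$ regularization at large rank: exact phase transition and global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact phase transition of orthogonally weighted $\ell_{2,1}$ ($ow\ell_{2,1}$) minimization for Gaussian joint sparse recovery, when the rank is large but small compared with the dimension. We also prove that the proximal gradient method with continuation of Petrosyan, Pieper and Tran attains it. Above an explicit threshold, the true matrix is the unique global minimizer. It is computed from the zero initial guess, stably under noise, by a bounded number of proximal gradient steps and one convex program. The threshold is always below that of $\ell_{2,1}$ minimization. For rows of equal power it is one measurement per nonzero row, which no method can improve. These results include a regime in which the functional has exponentially many spurious local minimizers.

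## 1. Introduction

In joint sparse recovery, a matrix $X\in\mathbb R^{N\times r}$ with $s$ nonzero rows is to be found from $Y=AX$, where $A\in\mathbb R^{M\times N}$. The usual convex method minimizes the sum $\|Z\|_{2,1}$ of the row norms. To make use of the rank of $X$, Petrosyan, Tran and Webster [12] proposed the nonconvex problem
$$\min_{Z\in\mathbb R^{N\times r}}\ ow\ell_{2,1}(Z)\quad\text{subject to}\quad AZ=Y,\qquad ow\ell_{2,1}(Z)=\|Z(Z^TZ)^{\dagger/2}\|_{2,1}.\tag{1}$$

Petrosyan, Pieper and Tran [11] gave a recovery theorem for (1) in the case $\operatorname{rank}X=s$. They also introduced the functionals
$$\Psi_\gamma(Z)=\|Z(\gamma I+(1-\gamma)Z^TZ)^{\dagger/2}\|_{2,1},\qquad 0\le\gamma\le1,$$
and a variable metric proximal gradient method that lowers $\gamma$ geometrically, moving from $\Psi_1=\ell_{2,1}$ towards $\Psi_0=ow\ell_{2,1}$. Their analysis shows that accumulation points are stationary, assuming that the iterates stay bounded. Their experiments show more: the method finds $X$ at ranks well below $s$, in cases where $\ell_{2,1}$ minimization fails.

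Two questions follow. How many measurements does (1) need when the rank is much smaller than the sparsity? And does the algorithm find the true solution, or only a stationary point?

We answer both for Gaussian $A$ and $X$, with $M/N\to\mu$, $s/N\to\rho$ and $1\ll r\ll N$. Let $f$ be the limit of $ow\ell_{2,1}(X)/\sqrt{rN}$, so that $0<f^2\le\rho$, and put
$$\mu^*=1-\frac{(1-\rho)^2}{1-f^2}.$$
We prove that i) $\mu^*$ is the exact recovery threshold of (1), and ii) the algorithm, followed by one convex step, recovers $X$ for every $\mu>\mu^*$. In this regime an exact solver for the nonconvex problem would therefore save no measurements to leading order.

The reason is a gap in the stationary values. In a limit problem that describes the iterates, $\sqrt{1-\gamma}\,\Psi_\gamma$ has no stationary value between $\sqrt{rs}$ and $\sqrt{rM}$. Lowering $\gamma$ raises the objective by a factor too small to cross this gap, and descent then brings it back down.

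### 1.1. Notational conventions

The rows of $Z$ are $z_i\in\mathbb R^r$, and $|\cdot|$ is the Euclidean norm. We write $\|z_i\|_W=(z_i^TWz_i)^{1/2}$ and $\|Z\|_{W,1}=\sum_i\|z_i\|_W$. The matrix $\operatorname{sgn}Z$ is obtained by normalizing the nonzero rows of $Z$.

"With high probability" (w.h.p.) means with probability tending to one. Limits of random quantities are in probability, and limits of matrices are in operator norm. Constants do not depend on $N$.

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 states the results. Section 4 constructs the limit problem, and Section 5 proves the gap. Section 6 treats a neighborhood of the true solution. Section 7 proves convergence of the algorithm, and Section 8 proves global optimality. Auxiliary probabilistic arguments are in the appendices.

## 2. Literature review

**Ratio regularizers.** For $r=1$, problem (1) is $\ell_1/\ell_2$ minimization. Sufficient recovery conditions appear in [13, 19], and for block versions in [20]. They concern minimizers and do not show that a descent method reaches them.

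**Joint sparse recovery.** Rank awareness was developed for subspace and greedy methods [3, 8, 9]. For generic signals, rank-aware pursuits need $O(s(1+r^{-1}\log N))$ measurements [1]. Thresholds for convex block sparse recovery were computed in [5, 15]. For long blocks the weak threshold tends to $2\rho-\rho^2$, and Dey and Donoho [4] found the same curve for joint sparse recovery.

According to state evolution, message passing with James–Stein shrinkage has a threshold tending to $\rho$ [4, 5]. This equals $\mu^*$ for rows of equal power and is smaller otherwise. Those results describe the asymptotic mean squared error of a message passing iteration. Ours give exact recovery by a regularizer and by a descent method for it.

**Continuation.** Guarantees for nonconvex continuation methods typically assume restricted isometry; see [7] for a recent example. Closest in spirit is the work of Sakata and Obuchi [14], who deform $\ell_1$ into the SCAD and MCP penalties. Using the replica method and state evolution, they find that continuation closes only part of the gap between the stability threshold and the algorithmic threshold. We prove that for $ow\ell_{2,1}$ at large rank the two coincide.

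**Techniques.** We use Gordon's inequality [6, 16], asymptotic freeness [2, 18], dual certificates, and the quadratic representation of $\ell_{2,1}$ familiar from reweighted least squares. The series in Lemma 4.4 is a linear form of the trace-free iteration behind orthogonal message passing [10]. The scalar equations of Section 5 are of state evolution type.

## 3. The phase transition

Fix proportions $\pi_0,\dots,\pi_q>0$ with sum one, and amplitudes $a_0=0$ and $a_1,\dots,a_q>0$. Partition the row indices into classes $I_0,\dots,I_q$ with $|I_c|/N\to\pi_c$. The support is $S=I_1\cup\dots\cup I_q$, and $\rho=1-\pi_0$.

A function $e$ of the class is identified with the corresponding diagonal matrix, and we write
$$\operatorname{av}e=\sum_{c\ge0}\pi_ce_c,\qquad \operatorname{av}_Se=\sum_{c\ge1}\pi_ce_c.$$
Normalize $\operatorname{av}(a^2)=1$ and put $f=\operatorname{av}a$. Then $f^2\le\rho$, with equality exactly when $a_1=\dots=a_q$.

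Let $A\in\mathbb R^{M\times N}$ and $G\in\mathbb R^{N\times r}$ have independent $\mathcal N(0,1/N)$ entries. Throughout,
$$X=aG,\qquad M/N\to\mu\in(0,1),\qquad r\to\infty,\qquad \nu:=\sqrt{r/N}\to0.$$
The rank may grow arbitrarily slowly. Define
$$\mu^*_\gamma=1-\frac{(1-\rho)^2}{1-(1-\gamma^2)f^2},\qquad\text{so that}\qquad\rho\le\mu^*=\mu_0^*<\mu_1^*=2\rho-\rho^2.$$

**Theorem 3.1.**

1. *If $\mu>\mu^*$, then w.h.p., for every invertible $B\in\mathbb R^{r\times r}$, the matrix $XB$ is the unique solution of (1) with $Y=AXB$.*
2. *If $\gamma\in[0,1]$ and $\rho<\mu<\mu^*_\gamma$, then w.h.p. $X$ is not a local minimizer of $\Psi_\gamma$ on $\{Z:AZ=AX\}$.*

For $\mu<\rho$ no method recovers $X$, since its conditional law given $A$ and $AX$ has no atoms. Thus $\mu^*$ is the exact threshold of (1), while $\ell_{2,1}$ minimization fails below $2\rho-\rho^2$.

To state the algorithm, associate with $Z$ and $\gamma$ the matrices
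$$W=(\gamma I+(1-\gamma)Z^TZ)^{-1},\qquad \Lambda=-(1-\gamma)\sum_{z_i\ne0}\frac{Wz_iz_i^TW}{\|z_i\|_W}.$$
Let $\operatorname{Prox}_{W,t}$ multiply each row $v_i$ of its argument by $(1-t/\|v_i\|_W)_+$. One step of [11, Algorithm 1], with regularization parameter $\nu\alpha$ and step size $\nu\sigma$, is
$$Z^+=\operatorname{Prox}_{W,\nu\sigma}\Big(Z-\sigma\big(\nu Z\Lambda+\alpha^{-1}A^T(AZ-Y)\big)W^{-1}\Big).\tag{2}$$

**Algorithm 1.** Start from $Z=0$. For $l=0,\dots,l_{\max}$, set $\gamma=\gamma_l=\tilde\gamma^{\,l}$ and repeat (2) until the step just taken satisfies $\|Z^+-Z\|_{\rm Fro}\le\varepsilon\sigma\sqrt r$. Return the last iterate $\widehat Z$.

This is the continuation method of [11, Section 6.4], with fixed $\alpha$, a constant step size and a simplified stopping test. To remove the error caused by $\alpha>0$ and early stopping, we minimize the convex model function of [11] once under the data constraint:
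$$\min_Z\ \mathcal M_{\widehat Z}(Z):=\|Z\|_{\widehat W,1}+\langle\widehat Z\widehat\Lambda,Z-\widehat Z\rangle\quad\text{subject to}\quad\|AZ-Y\|_{\rm Fro}\le\delta.\tag{3}$$
Here $\widehat W,\widehat\Lambda$ belong to $\widehat Z$ and the last value of $\gamma$.

**Theorem 3.2.** *Let $\mu>\mu^*$, $\frac{2\rho}{\rho+\mu}<\tilde\gamma<1$ and $\eta>0$. Choose, in this order and independently of $N$, $l_{\max}$ large enough, $\alpha$ and $\varepsilon$ small enough, and $\sigma$ small enough. Then there are constants $k_{\max}$ and $C$ with the following property.*

*Let $Y=AXB+E$, where $B\to I$ and $E\to0$ in operator norm. Both may depend on $A$ and $X$. Then w.h.p.:*

1. *Algorithm 1 stops after at most $k_{\max}$ steps, and $\|\widehat Z-XB\|_{\rm op}\le\eta$.*
2. *For every $\delta\ge\|E\|_{\rm Fro}$, problem (3) has a solution, and every solution satisfies $\|\bar Z-XB\|_{\rm Fro}\le C\delta$. In particular, recovery is exact when $E=0$ and $\delta=0$.*

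**Remark 3.3.** For noiseless data, any invertible $B$ is allowed after whitening, however ill-conditioned it is. Indeed,
$$\sqrt{M/N}\;Y(Y^TY)^{-1/2}=AXB'O,\qquad B'=\sqrt{M/N}\,(X^TA^TAX)^{-1/2}\to I,$$
with $O$ orthogonal, and the algorithm commutes with right multiplication by $O$. If the number of columns is not $o(N)$, one can recover $S$ from a subset of them and finish by least squares.

**Example 1.** Let $\rho=0.1$. Then $\ell_{2,1}$ minimization needs at least $(1.9-o(1))s$ measurements. For $ow\ell_{2,1}$ the threshold is $s$ if all amplitudes agree. It is about $1.2s$ if half of the nonzero rows are three times as large as the others.

Theorem 3.2 is not explained by an absence of spurious local minimizers.

**Proposition 3.4.** *Suppose that $\mu+\rho<1$ and $r^2/(N\log N)\to\infty$. Then w.h.p., for all but a vanishing fraction of the $\binom{N-s}{M}$ sets $J\subset I_0$ of size $M$, the solution of $AZ=AX$ supported on $J$ is a strict local minimizer of (1).*

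The proof is in Appendix B. All these results are asymptotic. Apart from $\tilde\gamma$, the parameters in Theorem 3.2 come from a compactness argument and are not explicit.

## 4. The limit problem

Let $T=A^TA$, let $\Pi$ be the orthogonal projector onto $\ker A$, and put $\Pi^\perp=I-\Pi$. Let $P_c$ be the coordinate projector onto $I_c$, and $\mathcal D=\operatorname{span}\{P_0,\dots,P_q\}$. W.h.p. the nonzero eigenvalues of $T$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$.

The law of $T$ is orthogonally invariant, so asymptotic freeness [2, 18] gives two facts.

- For every real noncommutative polynomial $L$ in $T,\Pi,P_0,\dots,P_q$, the normalized trace $N^{-1}\operatorname{tr}L$ converges to a number $\varphi(L)$.
- Call $L$ centered if $\varphi(L)=0$. Then $\varphi$ vanishes on every product of centered factors taken alternately from $\mathcal D$ and from the algebra generated by $I,T,\Pi$.

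Let $\mathcal H$ be the Hilbert space obtained from these polynomials with the inner product $\langle L,L'\rangle=\varphi(L^TL')$, by factoring out null vectors and completing. The symbols $T,\Pi,P_c$ act on $\mathcal H$ by left multiplication, and $t_-\Pi^\perp\preceq T\preceq t_+\Pi^\perp$. Elements of $\mathcal D$ are both operators and vectors. We write $x$ for $a$ regarded as a vector, so $\|x\|=1$ and $\|\Pi^\perp x\|^2=\mu$.

For $z\in\mathcal H$ and a given $\gamma$, define
$$n_c(z)=\frac{\|P_cz\|}{\sqrt{\pi_c}},\qquad \ell(z)=\operatorname{av}n(z),\qquad m(z)=\sqrt{\gamma+(1-\gamma)\|z\|^2},\qquad\lambda(z)=\frac{(1-\gamma)\ell(z)}{m(z)^2}.$$
The norm $\ell$ satisfies $\ell(z)\le\|z\|$ and $\ell(x)=f$. A vector $u$ lies in $\partial\ell(z)$ exactly when $P_cu=P_cz/n_c(z)$ for $n_c(z)>0$, and $n_c(u)\le1$ for the other classes.

**Definition 4.1.** For a sequence of random $N\times r$ matrices, write $Z\rightsquigarrow z$ if for every $\epsilon>0$ there is a polynomial $L$ with $\|z-L\|\le\epsilon$ and $\|Z-LG\|_{\rm op}\le\epsilon$ w.h.p. The sequence is *regular* if also $\nu\|\operatorname{sgn}Z\|_{\rm op}$ is w.h.p. bounded by a constant.

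This convergence is linear and respects left multiplication by $T,\Pi,P_c$. It also respects right multiplication by matrices that converge to a multiple of $I$. Clearly $X\rightsquigarrow x$. The next three lemmas are proved in Appendix A.

**Lemma 4.2.** *Let $Z\rightsquigarrow z$ and $Z'\rightsquigarrow z'$.*

1. *$Z^TZ'\to\langle z,z'\rangle I$.*
2. *$N^{-1}\sum_c\sum_{i\in I_c}(|z_i|/\nu-n_c(z))^2\to0$. In particular, $\|Z\|_{2,1}/\sqrt{rN}\to\ell(z)$.*
3. *If $\Delta$ is a bounded random diagonal matrix and $N^{-1}\|\Delta-e\|_{\rm Fro}^2\to0$ for some $e\in\mathcal D$, then $\Delta Z\rightsquigarrow ez$.*
4. *If $Z$ is regular, then $\nu Z^T\operatorname{sgn}Z\to\ell(z)I$.*
5. *$\nu\operatorname{sgn}X\rightsquigarrow1_S:=I-P_0$. In particular, $X$ is regular.*

By part 1 and a diagonal argument, every $z\in\mathcal H$ is the limit of some sequence.

**Lemma 4.3.**

1. *If $h\in\operatorname{ran}\Pi$ and $h'$ is its component orthogonal to $\mathcal D$, then $\ell(h)\ge\ell(h')\ge\sqrt\mu\,\|h\|$.*
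2. *If $\xi\in\operatorname{ran}\Pi^\perp$, then $\ell(\xi)\ge\sqrt{1-\mu}\,\|\xi\|$.*
3. *If $\mu>\rho$, there is $c_0>0$ such that w.h.p. $\|P_0H\|_{2,1}\ge c_0\sqrt N\|H\|_{\rm Fro}$ for all matrices with $AH=0$.*

**Lemma 4.4.** *Let $\omega,d\in\mathcal D$ with $\operatorname{av}\omega=\mu$ and $\operatorname{av}(\omega^2)<\mu$. There is $g\in\mathcal H$, orthogonal to $\mathcal D$, such that*
$$\Pi g=\omega g+d,\qquad n_c(g)=\tau\ \text{ for all }c,\qquad\tau^2=\frac{\operatorname{av}(d^2)}{\operatorname{av}(\omega(1-\omega))}.$$

We can now pass to the limit in one step of the algorithm.

**Proposition 4.5.** *Let $Z\rightsquigarrow z$ be regular, with $m=m(z)>0$ and $\lambda=\lambda(z)$. Then $W\to m^{-2}I$ and $\nu\Lambda\to-(\lambda/m)I$. If $\gamma>0$ and $Y$ is as in Theorem 3.2, then $Z^+$ is regular and*
$$Z^+\rightsquigarrow z^+:=\operatorname*{argmin}_{v\in\mathcal H}\ \frac{\ell(v)}m-\Big\langle\frac\lambda mz-\frac1\alpha T(z-x),\,v\Big\rangle+\frac{\|v-z\|^2}{2\sigma m^2}.\tag{4}$$

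*Proof.* The limit of $W$ follows from Lemma 4.2(1). Hence $\|v\|_W=(1+o(1))|v|/m$ uniformly in $v\in\mathbb R^r$, and Lemma 4.2(4) gives the limit of $\nu\Lambda$. The argument $V$ of the proximal map in (2) therefore satisfies
$$V\rightsquigarrow v:=z+\sigma m\lambda z-\sigma m^2\alpha^{-1}T(z-x).$$
The function $t\mapsto(1-\sigma m/t)_+$ is bounded and Lipschitz. By Lemma 4.2(2) and (3), $Z^+\rightsquigarrow(1-\sigma m/n(v))_+v$, which is the minimizer in (4).

A row of $Z^+$ is nonzero only if $|v_i|>\nu\sigma\sqrt\gamma$. So $\nu\|\operatorname{sgn}Z^+\|_{\rm op}\le\|V\|_{\rm op}/(\sigma\sqrt\gamma)$, and $Z^+$ is regular. ∎

## 5. Stationary points of the limit problem

The limit problem is to minimize $\ell(z)/m(z)$ subject to $\Pi^\perp(z-x)=0$. Call $z$ *$\epsilon$-stationary* if
$$\|\Pi^\perp(z-x)\|\le\epsilon\qquad\text{and}\qquad\|\Pi(u-\lambda(z)z)\|\le\epsilon\quad\text{for some }u\in\partial\ell(z),$$
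and *stationary* if this holds with $\epsilon=0$. Define the *level* of $z$ by
$$F_\gamma(z)=(1-\gamma)\,\ell(z)^2/m(z)^2=\lambda(z)\ell(z).$$

We record two consequences of Lemma 4.3(1). First, for all $z$,
$$\ell(z)\ge\sqrt\mu\,\|z\|-2-2\|\Pi^\perp(z-x)\|.\tag{5}$$
Second, let $n\in\mathcal D$ be nonnegative and nonzero, and let $e\in\operatorname{ran}\Pi$ vanish on the classes where $n_c=0$. By Cauchy–Schwarz,
$$\sum_{n_c>0}\frac{\|P_ce\|^2}{n_c}\ge\frac{\ell(e)^2}{\operatorname{av}n}\ge\frac{\mu}{\operatorname{av}n}\|e\|^2.\tag{6}$$

**Theorem 5.1 (gap).** *Let $\mu>\rho$ and $\gamma\in[0,1)$, and let $z$ be stationary with $F_\gamma(z)<\mu$. Then $F_\gamma(z)\le\rho$. If $\gamma=0$ and $\mu>\mu^*$, then $z=x$.*

*Proof.* Since $F_\gamma(x)=(1-\gamma)f^2\le\rho$, assume $z\ne x$. Write $n=n(z)$ and $\lambda=\lambda(z)>0$, and let $\xi=u-\lambda z\in\operatorname{ran}\Pi^\perp$. Call a class active if $n_c>0$, and let $p$ be the total proportion of the active classes.

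*Step 1: $p>\mu$.* Write $z=d+z'$ with $d\in\mathcal D$ and $z'\perp\mathcal D$. Lemma 4.3(1), applied to $z-x$, gives
$$p\|z'\|^2\ge\ell(z')^2\ge\mu\big(\|d-x\|^2+\|z'\|^2\big).$$
If $p\le\mu$, then $d=x$, so $z'\ne0$ and $p=\mu$. But $d=x$ makes every class $c\ge1$ active, so $p\in\{\rho,1\}$. This is a contradiction.

*Step 2: an explicit form of $z$.* For $\beta\ge\lambda$ let $\omega=\beta n/(1+(\beta-\lambda)n)$. Its average is $F_\gamma(z)<\mu$ at $\beta=\lambda$, and tends to $p>\mu$ as $\beta\to\infty$. Fix $\beta>\lambda$ with $\operatorname{av}\omega=\mu$.

We have the identity $\omega=\lambda n+(\beta-\lambda)n(1-\omega)$. Averaging it gives $\operatorname{av}(n(1-\omega))>0$. Multiplying it by $1-\omega$ and averaging then gives $\operatorname{av}(\omega(1-\omega))>0$.

Apply Lemma 4.4 with $d=(\omega-1)a$, and put
$$z^\circ=\omega(x+g)=x+\Pi g,\qquad\xi^\circ=\beta(1-\omega)(x+g)=\beta\Pi^\perp g.$$
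On active classes, $\xi^\circ=(1/n-\lambda)z^\circ$ and $\xi=(1/n-\lambda)z$. On the others, $z^\circ=z=0$. So $e=z-z^\circ\in\operatorname{ran}\Pi$ satisfies, by (6),
$$0=\langle\xi-\xi^\circ,e\rangle=\sum_{n_c>0}\Big(\frac1{n_c}-\lambda\Big)\|P_ce\|^2\ge\frac{\mu-F_\gamma(z)}{\operatorname{av}n}\|e\|^2.$$
Thus $z=z^\circ$. Now $\xi-\xi^\circ$ lives on classes of total proportion $1-p<1-\mu$, so it vanishes by Lemma 4.3(2).

Let $y=n(x+g)=\sqrt{a^2+\tau^2}$. On an active class, $n=\omega y$ gives $\beta y=1+(\beta-\lambda)n>1$. On an inactive class, $\beta y=n(u)\le1$. Class $0$ is active because $p>\rho$, and $y\ge y_0=\tau$. Hence $\tau>0$ and all classes are active.

Put $\zeta=1-\lambda n$. With $b=\lambda\beta/(\beta-\lambda)>\lambda$, we obtain
$$\zeta=\beta(1-\omega)y=b\,(1/\lambda-y).$$
Since $\langle\xi,x\rangle=\langle\xi,z\rangle=\ell(z)-\lambda\|z\|^2$,
$$\operatorname{av}(\zeta a^2/y)=\operatorname{av}(\zeta n)=\gamma\,\ell(z)/m(z)^2\ge0.\tag{7}$$
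The relation $\operatorname{av}\omega=\mu$ reads $\operatorname{av}(\zeta/y)=\beta(1-\mu)$. The formula for $\tau$ reads $\operatorname{av}(\zeta^2)=\beta^2\tau^2(1-\mu)$. Therefore
$$1-\mu=\frac{(\operatorname{av}(\zeta\tau/y))^2}{\operatorname{av}(\zeta^2)}.\tag{8}$$
As $\zeta$ decreases strictly in $y$, (7) forces $\zeta_0>0$. Thus $0<\zeta_0<1$ and $\lambda\tau<1$.

*Step 3: the level is at most $\rho$.* We have $\rho-F_\gamma(z)=\operatorname{av}_S\zeta-\pi_0\lambda n_0$. By (7), $\pi_0\zeta_0n_0=\operatorname{av}_S(\zeta(a^2/y-n))$. Using $\zeta_0+\lambda n=1+b(y-\tau)$, we get
$$\zeta_0\big(\rho-F_\gamma(z)\big)=\operatorname{av}_S\Big(\zeta\big(1+b(y-\tau)-\lambda a^2/y\big)\Big).$$
Consider the quadratic $\psi(t)=t(1+b(t-\tau))-\chi(t^2-\tau^2)$, with $\chi$ chosen so that $\psi(1/\lambda)=0$. The choice $\chi=b$ would give $\psi(1/\lambda)=1/\lambda-\tau\zeta_0>0$. Hence $\chi>b>\lambda$.

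So $\psi$ is concave, positive at $\tau$ and zero at $1/\lambda$. It follows that $\psi(y)$ has the sign of $\zeta$. By (7),
$$\zeta_0\big(\rho-F_\gamma(z)\big)=\operatorname{av}_S(\zeta\psi(y)/y)+(\chi-\lambda)\operatorname{av}(\zeta a^2/y)\ge0.$$

*Step 4: the case $\gamma=0$.* Put $e=1-\lambda y$, a positive multiple of $\zeta$. Now (7) says that $\operatorname{av}(ea^2/y)=0$, that is, $\lambda=\operatorname{av}(a^2/y)$. Set
$$t=\lambda\tau\in(0,1),\qquad K=\frac{\operatorname{av}_S(e^2)}{1-t^2},\qquad P=\operatorname{av}_S(e\tau/y).$$
From $1-t^2=e(1+\lambda y)+\lambda^2a^2$ we get
$$(1-t^2)P=\operatorname{av}_S\big(e^2\tau(1+\lambda y)/y\big)\ge t\operatorname{av}_S(e^2),$$
so $P\ge tK$. From $e=e^2+\lambda e(a^2+\tau^2)/y$ we get $\operatorname{av}_Se=\operatorname{av}_S(e^2)+tP\ge K$. By Cauchy–Schwarz,
$$f^2\le\operatorname{av}(a^2/y)\operatorname{av}_Sy=\rho-\operatorname{av}_Se\le\rho-K.$$
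Finally, (8) gives
$$1-\mu=\frac{(\pi_0(1-t)+P)^2}{\pi_0(1-t)^2+(1-t^2)K}\ge\frac{\pi_0^2(1-t)^2+2\pi_0t(1-t)K}{\pi_0(1-t)^2+(1-t^2)K}\ge\frac{\pi_0^2}{\pi_0+K}\ge\frac{\pi_0^2}{1-f^2}.$$
The middle inequality follows by cross-multiplying, since $(1-t)^2+2t(1-t)=1-t^2$. Thus $z\ne x$ forces $\mu\le\mu^*$. ∎

The algorithm produces only approximately stationary points, so we also need compactness below the level $\mu$.

**Lemma 5.2.** *Let $\gamma_k\to\gamma\in[0,1)$ and $\epsilon_k\to0$. Suppose that $z_k$ is $\epsilon_k$-stationary for $\gamma_k$ and that $\sup_kF_{\gamma_k}(z_k)<\mu$. Then a subsequence converges in norm to a stationary point for $\gamma$.*

*Proof.* By (5) and the bound on the level, the sequence is bounded. Also $\|z_k\|\ge\sqrt\mu-\epsilon_k$. Let $u_k$ be the corresponding subgradients. Pass to a subsequence with $z_k\rightharpoonup z$, $u_k\rightharpoonup u$, $n(z_k)\to n$ and $\lambda(z_k)\to\lambda$. Then $\lambda\operatorname{av}n<\mu$.

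Put $e_k=z_k-z$. Then $\Pi^\perp e_k\to0$, and $P_ce_k\to0$ whenever $n_c=0$. Approximate stationarity gives $\langle u_k-\lambda(z_k)z_k,e_k\rangle\to0$. Since $e_k\rightharpoonup0$, this means
$$\sum_{n_c>0}(1/n_c-\lambda)\|P_ce_k\|^2\to0.$$
Inequality (6) holds for $e_k$ up to $o(1)$, so $e_k\to0$. The stationarity conditions now pass to the limit. ∎

## 6. Local analysis at the true solution

Let $\widehat Z\rightsquigarrow\hat z$ be regular, with $\hat m=m(\hat z)>0$, and let $B\to I$. The directional derivative of the convex function $\mathcal M_{\widehat Z}$ at $XB$ satisfies
$$\nu\hat m\,\mathcal M_{\widehat Z}'(XB;H)=(1+o(1))\,\nu\|P_0H\|_{2,1}+\langle Q,H\rangle,\qquad Q\rightsquigarrow1_S-\lambda(\hat z)\hat z,\tag{9}$$
uniformly in $H$. Indeed, $Q=\nu\hat m(\Delta XB\widehat W+\widehat Z\widehat\Lambda)$, where $\Delta$ is diagonal with entries $1/\|B^Tx_i\|_{\widehat W}$ on $S$ and zero elsewhere. Its limit follows from Lemma 4.2(5) and Proposition 4.5.

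Assume $\mu>\rho$. Apply Lemma 4.4 with
$$\omega_0=\frac{\mu-\rho}{1-\rho},\qquad\omega_c=1\quad(c\ge1),\qquad d=(1-\gamma)fa-1_S.$$
Here $\operatorname{av}(d^2)=\rho-(1-\gamma^2)f^2$. We obtain
$$h=\Pi g=\omega g+d,\qquad\xi=\Pi^\perp g=(1-\omega_0)P_0g-d.\tag{10}$$
The number $\theta=n_0(\xi)=(1-\omega_0)\tau$ satisfies
$$\theta^2=\frac{(1-\mu)\operatorname{av}(d^2)}{(1-\rho)(\mu-\rho)}.$$
So $\theta<1$ if $\mu>\mu_\gamma^*$, and $\theta>1$ if $\mu<\mu_\gamma^*$.

*Proof of Theorem 3.1(2).* By the chain rule, $\Psi_\gamma$ and $\mathcal M_X$ have the same directional derivatives at $X$; see also [11, Theorem A.6]. Choose $H\rightsquigarrow h$ with $AH=0$. For $\widehat Z=X$ and $B=I$, expression (9) divided by $r$ converges to
$$\pi_0n_0(h)-\langle d,h\rangle=\pi_0\omega_0\tau-\operatorname{av}(d^2)=\pi_0\omega_0\tau(1-\theta)<0.$$
Thus w.h.p. $H$ is a feasible descent direction. ∎

Above the threshold, the vector $\xi$ serves as a dual certificate.

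**Proposition 6.1.** *Let $\mu>\mu^*$. There are $\eta_0,c>0$ with the following property. If $\gamma\le\eta_0$, $B\to I$, and $\widehat Z\rightsquigarrow\hat z$ is regular with $\|\hat z-x\|\le\eta_0$, then w.h.p.*
$$\mathcal M'_{\widehat Z}(XB;H)\ge c\sqrt N\|H\|_{\rm Fro}\qquad\text{whenever }AH=0.$$

*Proof.* Take $\xi$ from (10) with $\gamma=0$, so that $\xi=P_0\xi+1_S-fx$. Fix $\theta'\in(\theta,1)$ and choose $\Xi\rightsquigarrow\xi$ with $\Pi\Xi=0$. Obtain $\Xi_0$ from $P_0\Xi$ by shortening every row longer than $\theta'\nu$ to that length. By Lemma 4.2(2) and (3), $\Xi_0\rightsquigarrow P_0\xi$. Hence
$$Q-\Xi+\Xi_0\rightsquigarrow fx-\lambda(\hat z)\hat z.$$
If $AH=0$, then $\langle\Xi,H\rangle=0$. So (9) is at least
$$(1-\theta'-o(1))\,\nu\|P_0H\|_{2,1}-\big(\|fx-\lambda(\hat z)\hat z\|+o(1)\big)\sqrt r\,\|H\|_{\rm Fro}.$$
By Lemma 4.3(3), $\nu\|P_0H\|_{2,1}\ge c_0\sqrt r\|H\|_{\rm Fro}$. As $\eta_0\to0$, we have $\lambda(\hat z)\hat z\to fx$ and $\hat m\to1$. The claim follows for small $\eta_0$. ∎

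## 7. Convergence of the algorithm

We first analyze iteration (4), started at $z=0$, and then return to finite $N$. The objective at stage $l$ is
$$J_l(z)=\frac{\ell(z)}{m(z)}+\frac1{2\alpha}\langle z-x,T(z-x)\rangle,\qquad\gamma=\gamma_l.$$
Replacing $\gamma$ by $\tilde\gamma\gamma$ multiplies $m(z)^2$ by at least $\tilde\gamma$. Therefore
$$J_l\le\tilde\gamma^{-1/2}J_{l-1}.\tag{11}$$

*Proof of Theorem 3.2.* By the assumption on $\tilde\gamma$, we can fix $\kappa_0>\rho$ with
$$\kappa:=\kappa_0(2-\tilde\gamma)/\tilde\gamma<\mu.$$
We may assume $\eta\le\eta_0$. By Theorem 5.1 and Lemma 5.2, there is $\epsilon_*\in(0,\eta_0]$ such that, for $\gamma\le\epsilon_*$, every $\epsilon_*$-stationary point of level at most $\kappa$ lies within $\eta/2$ of $x$. Take any $l_{\max}\ge1$ with $\gamma_{l_{\max}}\le\epsilon_*$.

Below we assume $\sigma\le\alpha\le1$ and $\varepsilon\le1$. In Steps 1 to 3, constants $C$ may depend on $l_{\max}$ but not on $\alpha,\varepsilon,\sigma$.

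*Step 1: descent.* Suppose that $l=0$, or that $l\ge1$ and $(1-\gamma_l)J_l(z)^2\le\kappa$. In the first case $m\equiv1$. In the second, $\|\Pi^\perp(z-x)\|\le C$, and then $\|z\|\le C$ by (5).

The function $\ell$ is Lipschitz, and $1/m$ has bounded first and second derivatives. In both cases this gives, for all $v$,
$$\frac{\ell(v)}{m(v)}\le\frac{\ell(v)}{m(z)}-\frac{\lambda(z)}{m(z)}\langle z,v-z\rangle+C\|v-z\|^2.$$
Comparing $v=z^+$ with $v=z$ in (4), we obtain
$$J_l(z^+)\le J_l(z)-\Big(\frac1{2\sigma m(z)^2}-C-\frac{t_+}{2\alpha}\Big)\|z^+-z\|^2\le J_l(z)-\|z^+-z\|^2,\tag{12}$$
provided $\sigma$ is small in terms of $\alpha$. In particular, the hypothesis of this step persists during a stage.

*Step 2: the end of a stage.* Suppose that $\|z^+-z\|\le2\varepsilon\sigma$. The optimality condition for (4) is
$$u-\lambda(z)z+\frac{m(z)}\alpha T(z-x)+\frac{z^+-z}{\sigma m(z)}=0,\qquad u\in\partial\ell(z^+).$$
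Here $\|u\|\le1$, $\|\lambda(z)z\|\le1$ and $m\ge\sqrt{\gamma_l}$. It follows that $\|T(z^+-x)\|\le C\alpha$, so the data term of $J_l(z^+)$ is at most $C\alpha$. The map $z\mapsto\lambda(z)z$ is Lipschitz. Applying $\Pi$ therefore shows that $z^+$ is $C(\alpha+\varepsilon)$-stationary.

*Step 3: the gap is never crossed.* Consider any run of (4) in which each stage ends with a step of length at most $2\varepsilon\sigma$. Let $z^{(l)}$ be the result of stage $l$.

At stage $0$ we have $\lambda=0$. Convexity and Step 2 give
$$\ell(z^{(0)})\le f+\langle u,z^{(0)}-x\rangle\le f+C(\alpha+\varepsilon)(1+\|z^{(0)}\|).$$
With (5) and $f^2<\kappa_0$, this yields $J_0(z^{(0)})^2\le\kappa_0$ for small $\alpha,\varepsilon$.

We prove by induction that
$$(1-\gamma_l)J_l(z^{(l-1)})^2\le\kappa\qquad(1\le l\le l_{\max}).\tag{13}$$
If $\gamma_{l-1}\ge1/2$, then (11) and descent in the earlier stages bound the left side by $\kappa_0(1-\gamma_l)/\gamma_l\le\kappa$.

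If $\gamma_{l-1}<1/2$, the induction hypothesis and (12) show that $z^{(l-1)}$ has level at most $\kappa$. By Step 2, Lemma 5.2 and Theorem 5.1, for small $\alpha,\varepsilon$ we then have
$$(1-\gamma_{l-1})J_{l-1}(z^{(l-1)})^2\le\kappa_0.$$
Since $(1-\gamma_l)/(1-\gamma_{l-1})\le2-\tilde\gamma$, inequality (11) gives (13).

The final point thus has level at most $\kappa$, and it is $\epsilon_*$-stationary for small $\alpha,\varepsilon$. So $\|z^{(l_{\max})}-x\|\le\eta/2$. Moreover, by (12) and (13), there is $k_0$ such that each stage of such a run, if continued, takes a step of length at most $\varepsilon\sigma/2$ within its first $k_0$ steps.

*Step 4: finite $N$.* There are finitely many ways to prescribe at most $k_0$ steps for each stage. By Proposition 4.5, along each of them the matrix iterates are regular and converge to the iterates of (4). By Lemma 4.2(1), w.h.p. all step lengths $r^{-1/2}\|Z^+-Z\|_{\rm Fro}$ are simultaneously within $\varepsilon\sigma/2$ of their limits.

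On this event, induction on $l$ shows that Algorithm 1 ends each stage within $k_0$ steps, at a step whose limit length is at most $2\varepsilon\sigma$. So it follows one of the finitely many runs covered by Step 3. Lemma 4.2(1) now gives part 1.

Apply Proposition 6.1 to each of these runs. By Proposition 4.5, $\mathcal M_{\widehat Z}$ is w.h.p. $C\sqrt N$-Lipschitz in the Frobenius norm. Together with convexity, this gives for all $H$
$$\mathcal M_{\widehat Z}(XB+H)-\mathcal M_{\widehat Z}(XB)\ge\sqrt N\big(c\|\Pi H\|_{\rm Fro}-C\|\Pi^\perp H\|_{\rm Fro}\big).$$
The matrix $XB$ is feasible for (3), and every feasible $XB+H$ has $\|\Pi^\perp H\|_{\rm Fro}\le2\delta/\sqrt{t_-}$. Hence a minimizer exists, and every minimizer satisfies $\|H\|_{\rm Fro}\le C\delta$. ∎

## 8. Uniqueness of the global minimizer

A competitor in (1) need not converge in the sense of Definition 4.1, so global optimality requires a separate, uniform estimate. Let $U=X(X^TX)^{-1/2}$ and $\mathcal E=\operatorname{ran}X+\ker A$.

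**Proposition 8.1.** *Let $\mu>\mu^*$, $c_1=\sqrt\mu-\sqrt{\mu^*}$ and $\eta>0$. W.h.p., every $V\in\mathbb R^{N\times r}$ with orthonormal columns in $\mathcal E$ satisfies*
$$\frac{\|V\|_{2,1}^2}{rN}\ge f^2+\frac{c_1^2}r\|(I-UU^T)V\|_{\rm Fro}^2-\eta.$$

*Proof. Step 1: a scalar inequality.* Let $b=(1-f^2)/(1-\rho)\ge1$. For $\beta\ge0$, put $y=\sqrt{\beta^2a^2+b^2}$ and $R=\sqrt{\beta^2+\mu^*b^2}\ge f$. Minkowski's inequality and the identity $\rho^2-f^2\mu^*=(\rho-f^2)^2/(1-f^2)$ give
$$\operatorname{av}y\ge(1-\rho)b+\sqrt{f^2\beta^2+\rho^2b^2}\ge(1-\rho)b+fR.$$
Since $(1-\mu^*)b^2=(1-\rho)b=1-f^2$, expanding the square yields
$$\operatorname{av}\big((y-1)^2\big)\le(R-f)^2.\tag{14}$$

*Step 2: fixed weights.* Fix an integer $k\ge2$. Let $w\in\{0,\frac1k,\frac2k,\dots,k\}^N$ have at most $N/k^2$ zero entries, and set
$$Q_w(v)=\Big(\frac1N\sum_iw_i\Big)\sum_{w_i>0}\frac{v_i^2}{w_i}\le k^2|v|^2.$$
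We claim that, with probability tending to one uniformly in $w$, all unit vectors $v\in\mathcal E$ satisfy
$$Q_w(v)^{1/2}>f+c_1\operatorname{dist}(v,\operatorname{ran}X)-(b+2)/k.\tag{15}$$

Write a unit vector as $v=u\cos\theta+v'$, with $\theta\in[0,\pi/2]$, a unit vector $u\in\operatorname{ran}X$, and $v'\perp\operatorname{ran}X$. Given $X$ and $AX$, the condition $v\in\mathcal E$ says that $v'$ lies in the kernel of a Gaussian matrix with $M-r$ rows.

Let $p\sim\mathcal N(0,I/N)$ be independent of everything else, so that $|U^Tp|\to0$. Apply Gordon's inequality (16) of Appendix A to the set of $v'$ arising from unit vectors that violate (15). It then suffices to prove (15), w.h.p., for all unit $v\in\mathbb R^N$ with $\langle p,v\rangle\ge\sqrt\mu\sin\theta-o(1)$.

For such $v$, take $\beta=b\sqrt{\mu^*}\cot(\max\{\theta,1/k\})$ and $t=\beta u+bp$. Then
$$\langle t,v\rangle\ge\beta\cos\theta+b\sqrt\mu\sin\theta-o(1)\ge R+c_1\sin\theta-b/k-o(1).$$
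Let $\chi_i$ be the indicator of $w_i>0$, and $y_i$ the value of $y$ on the class of $i$. By Cauchy–Schwarz,
$$\langle t,v\rangle\le\Big(\sum_i\frac{w_it_i^2}{y_i^2}\Big)^{1/2}\Big(\sum_{w_i>0}\frac{v_i^2}{w_i}\Big)^{1/2}+\Big(\sum_i\Big(1-\frac{\chi_i}{y_i}\Big)^2t_i^2\Big)^{1/2}.$$

The indices split into boundedly many sets $J$ on which the class and the weight are constant. On each, the rows of $[G,p]$ have Gram matrix $(|J|/N)I+o(1)$. Hence $t_i^2$ can be replaced by $y_i^2/N$ in both sums, with an error $o(1)$ that is uniform in $u$ and $\beta$. By (14), the right side is at most $Q_w(v)^{1/2}+R-f+1/k+o(1)$. This proves (15).

*Step 3: all weights at once.* Let $\mathcal G_w$ be the set of pairs $(A,G)$ for which (15) holds and the singular values of $A$, $X$ and $AX$ lie in a suitable fixed compact subset of $(0,\infty)$. For large $N$ its probability is at least $1/2$.

By Gaussian isoperimetry [17], $(A,G)$ is at Frobenius distance more than $D$ from $\mathcal G_w$ with probability at most $e^{-ND^2/2}$. There are at most $(k^2+1)^N$ weights. So for a constant $D=D(k)$, w.h.p. $(A,G)$ is within distance $D$ of every $\mathcal G_w$.

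Given $V$, put $w_i=0$ if $|v_i|>k\nu$, and otherwise round $|v_i|/\nu$ up to a positive multiple of $1/k$. Since $\sum_i|v_i|^2=N\nu^2$, at most $N/k^2$ weights vanish. With $\ell_V=\|V\|_{2,1}/\sqrt{rN}\le1$, the sum of $Q_w$ over the columns of $V$ is at most $r\,\ell_V(\ell_V+1/k)$.

Choose $(A',G')\in\mathcal G_w$ within distance $2D$, and let $X'=aG'$. Write $V=XC+H$ with $AH=0$. Then $C=(AX)^\dagger AV$ and $H$ are bounded in operator norm. The matrix
$$V'=V-A'^\dagger A'(V-X'C)$$
has its columns in $\operatorname{ran}X'+\ker A'$. Since $A'(V-X'C)=(A'-A)H+A'(X-X')C$, we have $\|V-V'\|_{\rm Fro}=O(1)$. The projectors onto $\operatorname{ran}X$ and $\operatorname{ran}X'$ also differ by $O(1)$ in Frobenius norm.

Square (15) for $(A',G')$, apply its homogeneous form to each column of $V'$, and sum. Replacing $V',X'$ by $V,X$ changes the result by $O(\sqrt r)$. Therefore
$$\ell_V(\ell_V+1/k)\ge f^2+\frac{c_1^2}r\|(I-UU^T)V\|_{\rm Fro}^2-\frac{4(b+2)}k-o(1).$$
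It remains to take $k$ large. ∎

*Proof of Theorem 3.1(1).* The functional depends only on the column space, so we may take $B=I$. Suppose that $AZ=AX$ and $ow\ell_{2,1}(Z)\le ow\ell_{2,1}(X)$. Then $Z$ has rank $r$. Choose an orthonormal basis $V$ of its range such that $C=U^TV$ is symmetric and nonnegative, and put $H=V-UC$.

By Lemma 4.2(2), $ow\ell_{2,1}(X)/\sqrt{rN}\to f$. Proposition 8.1 therefore gives $\|H\|_{\rm Fro}\le\frac c2\sqrt r$ w.h.p., for all such $Z$, where $c$ is the constant of Proposition 6.1.

Let $\Gamma=U^T\operatorname{sgn}U$. Then $\operatorname{tr}\Gamma=ow\ell_{2,1}(X)$, and $\|\Gamma\|_{\rm op}\le1/\nu$ w.h.p. by Lemma 4.2(4). Since the columns of $V$ lie in $\mathcal E$, we can write $H=(I-UU^T)H_1$ with $AH_1=0$. Proposition 6.1, with $\gamma=0$ and $\widehat Z=XB=U$, gives
$$\|P_0H\|_{2,1}+\langle\operatorname{sgn}U,H\rangle=\|P_0H_1\|_{2,1}+\langle\operatorname{sgn}U-U\Gamma,H_1\rangle\ge c\sqrt N\|H\|_{\rm Fro}.$$
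Also $0\preceq I-C\preceq I-C^2=H^TH$. From $\|V\|_{2,1}\ge\|P_0H\|_{2,1}+\langle\operatorname{sgn}U,UC+H\rangle$ we conclude that
$$0\ge\|V\|_{2,1}-\operatorname{tr}\Gamma\ge c\sqrt N\|H\|_{\rm Fro}-\nu^{-1}\|H\|_{\rm Fro}^2\ge\tfrac c2\sqrt N\|H\|_{\rm Fro}.$$
So $\operatorname{ran}Z=\operatorname{ran}X$. As $A$ is injective on this space, $Z=X$. ∎

## Appendix A. Properties of the limit space

We use standard bounds for Gaussian matrices [17], and Gordon's inequality in the following form [6, 16]. Let $\mathcal T\subset\mathbb R^n$ be compact, and let $A_0\in\mathbb R^{k\times n}$, $p\in\mathbb R^n$ and $p'\in\mathbb R^k$ have independent $\mathcal N(0,1/N)$ entries. Then
$$\mathbb P(\ker A_0\cap\mathcal T\ne\emptyset)\le2\,\mathbb P\big(\langle p,v\rangle\ge|p'||v|\ \text{for some }v\in\mathcal T\big).\tag{16}$$

*Proof of Lemma 4.2.* For parts 1 to 3 it suffices, by approximation, to treat $Z=LG$ and $Z'=L'G$.

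(1) Condition on $A$. The Hanson–Wright inequality and a net on the sphere of $\mathbb R^r$ give $G^TL^TL'G-N^{-1}\operatorname{tr}(L^TL')I\to0$, because $r=o(N)$.

(2) Let $O$ be orthogonal and commute with every $P_c$. The map $(A,G)\mapsto(AO^T,OG)$ preserves the law and sends $Z$ to $OZ$. So each block $Z_{I_c}$ is distributed as a uniformly random orthonormal frame times $(Z_{I_c}^TZ_{I_c})^{1/2}$. The same holds for $G_{I_c}$. By part 1, $Z_{I_c}$ can therefore be coupled with a copy $G'$ of $G_{I_c}$ so that $\|Z_{I_c}-n_c(z)G'\|_{\rm op}\to0$. The difference has Frobenius norm $o(\nu\sqrt N)$. The row norms of $G'/\nu$ tend to one in mean square, since $r\to\infty$.

(3) For fixed $\theta\in(0,1)$, a union bound shows that w.h.p. every set of at most $\theta N$ rows of $G'$ has operator norm at most $C\sqrt{\theta\log(e/\theta)}$. For fixed $\epsilon>0$, the entries of $\Delta-e$ exceed $\epsilon$ in modulus on only $o(N)$ rows. By the coupling, $\|(\Delta-e)Z\|_{\rm op}\to0$.

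(4) For $\theta>0$, let $\Delta$ have entries $1/\max\{|z_i|/\nu,\theta\}$. By parts 1 to 3, $Z^T\Delta Z$ converges to $\operatorname{av}(n(z)^2/\max\{n(z),\theta\})I$, which is within $\theta$ of $\ell(z)I$. The inequality $0\le1/t-1/\max\{t,\theta\}\le\theta/t^2$ gives
$$0\preceq\nu Z^T\operatorname{sgn}Z-Z^T\Delta Z\preceq\theta\nu^2(\operatorname{sgn}Z)^T\operatorname{sgn}Z.$$
Let $\theta\to0$.

(5) Let $J=\{i\in S:|g_i|<\nu/2\}$, so that $|J|=o(N)$. The rows outside $J$ are handled by part 3. The set $J$ is independent of the directions of the rows. Averaging a Gaussian matrix over its row lengths and using Jensen's inequality gives
$$\mathbb E|g_1|\cdot\mathbb E\big[\|\operatorname{sgn}G_J\|_{\rm op}\,\big|\,J\big]\le\sqrt{|J|/N}+\nu.$$
As $\mathbb E|g_1|\sim\nu$, the rows in $J$ contribute $o(1)$. ∎

*Proof of Lemma 4.3.* (1) Let $v_0$ be the first column of $G$, and put
$$\Sigma(v)=\sum_c\sqrt{\pi_c}\,\operatorname{dist}(P_cv,\mathbb RP_cv_0).$$
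For $p$ as in (16), $\langle p,v\rangle\le\Sigma(v)+o(1)$ uniformly over unit vectors. Hence $\Sigma(v)\ge(\sqrt\mu-o(1))|v|$ on $\ker A$. Apply this to $v=\Pi Lv_0$. By Lemma 4.2(1), the limit is $\ell(h')\ge\sqrt\mu\|h\|$ for $h=\Pi L$, and these vectors are dense in $\operatorname{ran}\Pi$. The inequality $\ell(h)\ge\ell(h')$ holds class by class.

(2) The row space of $A$ is distributed as the kernel of a Gaussian matrix with $N-M$ rows, so the same argument applies.

(3) Let $v$ be a unit vector with $\|P_0v\|_1\le c_0\sqrt N$. Truncating the entries of $P_0p$ at $t/\sqrt N$ gives
$$\langle p,v\rangle\le tc_0+\big(\rho+\mathbb E(|\mathcal N(0,1)|-t)_+^2\big)^{1/2}+o(1).$$
This is below $\sqrt\mu$ by a fixed margin if $t$ is large and then $c_0$ is small. By (16), w.h.p. $\|P_0v\|_1\ge c_0\sqrt N|v|$ on $\ker A$. Apply this to each column of $H$ and use Minkowski's inequality. ∎

*Proof of Lemma 4.4.* Put
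$$R=(\Pi-\mu)^{-1}=\frac\Pi{1-\mu}-\frac{\Pi^\perp}\mu,\qquad\omega^\circ=\omega-\mu,\qquad g_k=(R\omega^\circ)^kRd.$$
Both $R$ and $\omega^\circ$ are centered, and $\varphi(R^2)=1/(\mu(1-\mu))$.

Let $w$ be an alternating product of centered factors that begins and ends with a function of $\Pi$. Freeness gives $\varphi(ew)=0$ for all $e\in\mathcal D$. In particular, $g_k\perp\mathcal D$. Next consider
$$\langle g_j,P_cg_k\rangle=\varphi\big(d^2R(\omega^\circ R)^jP_c(R\omega^\circ)^kR\big).$$
By the same rule, we may replace $P_c$ by its trace, then the resulting factor $R^2$, then $(\omega^\circ)^2$, and so on. The result is zero for $j\ne k$. For $j=k$ it is
$$\pi_c\operatorname{av}(d^2)\,\frac{(\operatorname{av}(\omega^2)-\mu^2)^k}{(\mu-\mu^2)^{k+1}}.$$
Since $\operatorname{av}(\omega^2)<\mu$, the series $g=\sum_{k\ge0}g_k$ converges, and $\|P_cg\|^2=\pi_c\tau^2$. Finally, $(\Pi-\mu)g=\omega^\circ g+d$. ∎

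## Appendix B. Spurious local minimizers

*Proof of Proposition 3.4.* By Markov's inequality and symmetry, it suffices to treat one set $J$. Condition on $X$ and $Y=AX$. Let $\widetilde A\in\mathbb R^{(M-r)\times N}$ represent $A$ followed by the projection onto $(\operatorname{ran}Y)^\perp$. The block $\widetilde A_J$ has independent $\mathcal N(0,1/N)$ entries. The other columns $\tilde a_j$ are independent of this block, and are centered Gaussian with covariance at most $I/N$.

The solution supported on $J$ has column space $\ker\widetilde A_J$, a uniformly distributed $r$-dimensional subspace of $\mathbb R^J$. Let $V$ be an orthonormal basis of it, and put $D=(I-VV^T)\operatorname{sgn}V$. Each $|v_i|^2$ has a beta distribution with mean $r/M$, so
$$\mathbb E\|D\|_{\rm Fro}^2\le\mathbb E\big\|\operatorname{sgn}V-\sqrt{M/r}\,V\big\|_{\rm Fro}^2\le\sum_{i\in J}\operatorname{Var}\big(M|v_i|^2/r\big)\le2M/r.$$

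Write $D=\widetilde A_J^T\Theta$. Given the kernel, rotational invariance and the mean of the inverse Wishart distribution show that $(\widetilde A_J^T\widetilde A_J)^\dagger$ has mean $\frac N{r-1}(I-VV^T)$. Therefore
$$\frac{\mathbb E\|\Theta\|_{\rm Fro}^2}N\le\frac{2M}{r(r-1)}=o(1/\log N).$$
Gaussian tail bounds now give $\max_{j\notin J}|\Theta^T\tilde a_j|<1$ w.h.p.

If $AH=0$, then $\widetilde AH=0$, and the derivative of $ow\ell_{2,1}$ at $V$ in the direction $H$ is
$$\sum_{j\notin J}|h_j|+\langle D,H_J\rangle=\sum_{j\notin J}\big(|h_j|-\langle\Theta^T\tilde a_j,h_j\rangle\big).$$
This is positive for $H\ne0$, because $A_J$ is invertible. The functional is Lipschitz near $V$ and invariant under invertible right multiplication. Hence the solution supported on $J$ is a strict local minimizer. ∎
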